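\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\map}{\theta_{MAP}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Chilled Posteriors and the Laplace Approximation:\\ Dimension-Free Bounds Without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chilling consists in sampling a posterior distribution at a low temperature $\zeta$ and rescaling the samples around their mean. H\'eas, C\'erou and Rousset proved that the resulting law converges to the Laplace approximation as $\zeta\to0$, in fixed dimension $n$, when the energy has quadratic growth and bounded third derivatives. The available quantitative theory of the Laplace approximation requires $\zeta$ to be small compared with the inverse of the dimension, or of an effective dimension. We show that the convergence is uniform in the dimension when the whitened third derivatives are measured by their largest absolute row sum $M$. Below a temperature depending only on $M$ and on the growth constant, every linear observable of rank $\ell$, centred at its mean, is within relative entropy $\frac92\ell M^2\zeta$ of its Laplace counterpart. Its expected error norm is correct to a relative error $4M\sqrt\zeta$, whatever its rank, and its moments converge at rate $\sqrt\zeta$. The orders of the entropy and error norm bounds are optimal, and $M$ cannot be replaced by the operator norm. The energy may have exponentially many local minima, and neither finite range nor weak coupling is assumed. For spatial models, a single temperature therefore serves for images of any size.
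\end{abstract}

\section{Introduction}

This paper concerns the quantification of uncertainty for a posterior distribution $\mu(d\theta)\propto e^{-U(\theta)}d\theta$ on a space $\Rr^n$ of very large dimension. The Laplace approximation replaces $\mu$ by the Gaussian law whose mean is the maximum a posteriori (MAP) estimate and whose precision is the Hessian $H$ of $U$ at that point. When $H$ is too large to be inverted, H\'eas, C\'erou and Rousset~\cite{HCR} propose to reach this Gaussian by \emph{chilling}: one samples from $e^{-U/\zeta}$ with $\zeta\ll1$ and dilates the samples by $\zeta^{-1/2}$ around their mean. Their main result~\cite[Proposition~3.1]{HCR} assumes that $U$ grows quadratically away from the MAP and has bounded third derivatives. It states that the chilled law converges to the Laplace approximation as $\zeta\to0$, in distribution and with all moments. Convexity is not assumed.\medskip

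That result does not say how low the temperature must be. The question matters in the application of~\cite{HCR}, the estimation of winds from satellite images. There $n$ is of order $10^5$ and $\zeta$ ranges from $10^{-6}$ to $10^{-2}$, so that $n^2\zeta$ is always large and $n\zeta$ can be of order $10^3$.

Much is now known about the role of the dimension. With third derivatives measured in operator norm, the total variation error of the Laplace approximation was bounded by a multiple of $\sqrt{n^3\zeta}$ in~\cite{HK,Spo}, and then of $n\sqrt\zeta$ in~\cite{KGB,Kat2}. The latter order is sharp~\cite{Kat1}. Katsevich and Spokoiny~\cite{KS} unify these bounds and replace $n$ by an adjustable effective dimension. For an image in which a fixed fraction of the pixels is informative, this dimension is still proportional to $n$. Katsevich and Katsevich~\cite{KK} construct non-Gaussian corrections of every order, which allow one to approach the \emph{concentration threshold} $n\zeta\to0$. All these arguments confine the distribution to a neighbourhood of the MAP on which $U$ is convex. When $\zeta$ is fixed and $n\to\infty$, the probability of every such neighbourhood may tend to zero.

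Bounds that are uniform in $n$ have been obtained under structural assumptions. Cui, Liu and Tong~\cite{CLT} control the marginals of single blocks of coordinates by an expected difference of scores. For a non-convex target this expectation remains to be estimated, and observables spread over many blocks require a variance bound as well. In statistical mechanics, low-temperature asymptotics of correlations are known for lattice energies with a single extremal point~\cite{BJS}, and for several local minima under weak coupling~\cite{BM}. Contour expansions treat short-range continuous spin models on $\mathbb{Z}^d$~\cite{DZ}.\medskip

Our first contribution is a dimension-free form of the convergence result of~\cite{HCR}, under the same qualitative hypotheses. Choose coordinates in which the MAP is $0$ and $H=I$, and suppose that
\[
U(x)-U(0)\ge \frac q2|x|^2,\qquad \max_i\sum_{j,k}\sup_x|\partial_{ijk}U(x)|\le M .
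\]
We prove that if $M^2\zeta\le10^{-6}q^4$, then a chilled sample $\vartheta$ can be coupled with a standard Gaussian vector $G$ so that
\[
\Cov(\vartheta-G)\preceq 9M^2\zeta\, I .
\]
Bounds in relative entropy, for moments and for expected error norms hold under the same condition. They apply to all linear observables, and $n$ appears neither in the condition nor in the bounds. The theorem is stated for blocks of coordinates. With a single block it gives back the order of the bound of~\cite{KS}, and with many blocks it holds arbitrarily far beyond the concentration threshold.

Our second contribution is to verify these hypotheses for spatial models, from conditions on $U$ in the original pixel coordinates. The couplings between pixels may be strong and may decay only polynomially.\medskip

The proof separates small from large coordinates, as is customary in low-temperature expansions. We group the large ones into clusters by an auxiliary percolation, in the manner of Edwards and Sokal~\cite{ES}. Its bonds are chosen so that their cost absorbs any attraction between clusters, which makes the growth condition usable cluster by cluster. This use of a global lower bound together with a sum over trees is inspired by Procacci and Yuhjtman~\cite{PY}. The clusters are then given a birth-and-death dynamics, as contours are in~\cite{FFG}, whose spectral gap follows from the coercivity identity of~\cite{KL,BCDP,KKO}. Integrating out the clusters leaves a uniformly log-concave law. Convexity is restored by partial integration, in a different setting, in~\cite{CD}.\medskip

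Section~\ref{sec:frame} sets the framework and the assumptions. Section~\ref{sec:main} derives the main theorem from a variance bound and shows that it is optimal. The variance bound is proved in Section~\ref{sec:clusters}, and Section~\ref{sec:spatial} deals with spatial models. Three technical lemmas are proved in the appendices.

\section{Framework and Objectives}\label{sec:frame}

\subsection{The chilled posterior}

Let $U\in\mathcal C^2(\Rr^n)$ have a global minimizer $\map$, at which the Hessian $H$ is positive definite. For $\zeta\in(0,1]$, following~\cite{HCR}, set
\[
\tilde\vartheta\sim\pi_\zeta(d\theta)\propto e^{-U(\theta)/\zeta}d\theta,\qquad
\hat\theta=\E\,\tilde\vartheta,\qquad
\vartheta=\hat\theta+\zeta^{-1/2}(\tilde\vartheta-\hat\theta).
\]
The law $\mu_\zeta$ of $\vartheta$ is the chilled posterior. It has mean $\hat\theta$, and $\mu_1=\mu$. The Laplace approximation is $\mu_0=\mathcal N(\map,H^{-1})$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_{\rm op}$ for the operator norm, $\preceq$ for the order on symmetric matrices and $\KL$ for relative entropy.

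\subsection{The objective: accuracy for every linear observable}

An observable is a non-zero linear map $\psi:\Rr^n\to\Rr^\ell$. It may be local, like the wind vector at one pixel, or global, like an average over the image. The chilled expected error norm and its Laplace counterpart are
\[
\mathcal E_\zeta(\psi)=\E|\psi(\vartheta-\hat\theta)|,\qquad
\mathcal E_0(\psi)=\E|\psi G|,\quad G\sim\mathcal N(0,H^{-1}).
\]
We wish to compare these numbers, and the underlying laws, uniformly in $\psi$ and in $n$.

\subsection{The assumptions: quadratic growth and summable nonlinearity}

Fix a matrix $A$ with $A^\intercal HA=I$ and put $W(x)=U(\map+Ax)-U(\map)$. Split the coordinates into blocks, $x=(x_1,\dots,x_N)$. Fix a symmetric block-diagonal matrix $D=\operatorname{diag}(D_1,\dots,D_N)$ with $0\prec D\preceq I$, and define
\[
[x]_i=|D_ix_i|,\qquad [x]=([x]_i)_{i\le N},\qquad \|x\|=|Dx|\le|x|,\qquad b=\max\{1,\max_i\tr D_i^2\}.
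\]
The matrix $D$ is the device of~\cite{KS}, and $b$ is the effective dimension of one block. On a first reading one may take scalar blocks and $D=I$, so that $[x]_i=|x_i|$ and $b=1$.

Let $(T_{ijk})$ be a non-negative array, symmetric in its three indices, such that $\sum_{j,k}T_{ijk}\le1$ for every $i$. For $a,a',a''\in\Rr_+^N$ and $u,v,x\in\Rr^n$, write
\[
T(a,a',a'')=\sum_{i,j,k}T_{ijk}a_ia_j'a_k'',\qquad T[u,v,x]=T([u],[v],[x]),\qquad J_{ij}=\sum_kT_{ijk}.
\]
The matrix $J$ is symmetric with row sums at most one, so $|J|_{\rm op}\le1$. We assume that, for some $q\in(0,1]$, some $M\ge0$ and all $u,v,x$,
\begin{align}
W(x)&\ge\tfrac12|x|^2-\tfrac12(1-q)\|x\|^2,\tag{A1}\label{A1}\\
|u^\intercal(\nabla^2W(x)-I)v|&\le M\,T[u,v,x].\tag{A2}\label{A2}
\end{align}
Our small parameter and our condition on the temperature are
\begin{equation}\label{eq:eta}
\eta:=bM^2\zeta\le10^{-6}q^4 .
\end{equation}

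\begin{remark}\label{rem:scalar}
Take scalar blocks and $D=I$. Then \eqref{A1} reads $W(x)\ge q|x|^2/2$. If $U\in\mathcal C^3$, then \eqref{A2} holds with
\[
MT_{ijk}=\sup_x|\partial_{ijk}W(x)|,\qquad M=\max_i\sum_{j,k}\sup_x|\partial_{ijk}W(x)|.
\]
Hence every energy covered by~\cite[Proposition~3.1]{HCR} satisfies \eqref{A1} and \eqref{A2}.
\end{remark}

\section{Chilled Distributions and Laplace Approximation in Any Dimension}\label{sec:main}

\subsection{The nonlinear part of the gradient: a variance bound}

Put $\varepsilon=M\sqrt\zeta$, so that $\eta=b\varepsilon^2$, and $R(x)=\zeta^{-1}W(\sqrt\zeta x)-\frac12|x|^2$. Then $R(0)=0$ and $\nabla R(0)=0$. The assumptions and integration along rays give
\begin{gather}
R(x)\ge-\tfrac12(1-q)\|x\|^2,\label{eq:stab}\\
|u^\intercal\nabla^2R(x)v|\le\varepsilon T[u,v,x],\qquad
|u\cdot\nabla R(x)|\le\tfrac\varepsilon2T[u,x,x],\qquad
|R(x)|\le\tfrac\varepsilon6T[x,x,x].\label{eq:R}
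\end{gather}
Consider the tilted laws
\[
P_t(dx)\propto\exp\big(t\cdot x-\tfrac12|x|^2-R(x)\big)dx,\qquad t\in\mathcal T=\{t\in\Rr^n:\max_i[t]_i\le\sqrt b\}.
\]
If $X\sim P_0$, we may take
\begin{equation}\label{eq:change}
\tilde\vartheta=\map+\sqrt\zeta AX,\qquad \hat\theta=\map+\sqrt\zeta A\,\E X,\qquad \vartheta=\hat\theta+A(X-\E X).
\end{equation}
The laws $P_t$ have Gaussian tails, and $\nabla R$ and $\nabla^2R$ grow polynomially. This justifies all the integrations by parts and differentiations under the integral sign below.

\begin{proposition}\label{prop:key}
Assume \eqref{A1}, \eqref{A2} and \eqref{eq:eta}. If $t\in\mathcal T$ and $X\sim P_t$, then
\[
\max_i\E\big([X]_i^2\big)\le4b,\qquad \Var\big(v\cdot\nabla R(X)\big)\le9\eta\|v\|^2\quad\text{for all }v\in\Rr^n .
\]
\end{proposition}

The second bound would follow from the first if $P_t$ satisfied a uniform Poincar\'e inequality. No such inequality is available, since a secondary well of $U$ makes the Poincar\'e constant exponentially large in $1/\zeta$. We prove the proposition in Section~\ref{sec:clusters}, and first draw its consequences.

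\subsection{Chilling: a uniform Gaussian approximation}

\begin{theorem}\label{thm:main}
Assume \eqref{A1}, \eqref{A2} and \eqref{eq:eta}. The following statements hold in every dimension $n$.
\begin{enumerate}
\item[(i)] There is a coupling of $\vartheta\sim\mu_\zeta$ and $G\sim\mathcal N(0,H^{-1})$ such that
\[
\Cov(\vartheta-G)\preceq9\eta\,H^{-1}.
\]
\item[(ii)] For every surjective linear map $\psi:\Rr^n\to\Rr^\ell$,
\[
\KL\Big(\operatorname{Law}\big(\psi(\vartheta-\hat\theta)\big)\,\Big|\,\mathcal N(0,\psi H^{-1}\psi^\intercal)\Big)\le\tfrac92\,\eta\min(\ell,\tr D^2).
\]
The total variation distance between these laws is at most $\frac32\sqrt{\eta\min(\ell,\tr D^2)}$.
\item[(iii)] Every block of $A^{-1}(\hat\theta-\map)$ has Euclidean norm at most $2bM\zeta$. Moreover,
\begin{gather*}
(1-3\sqrt\eta)H^{-1}\preceq\Cov(\vartheta)\preceq(1+3\sqrt\eta)H^{-1},\\
\Big|\log\E\, e^{t\cdot A^{-1}(\vartheta-\hat\theta)}-\tfrac12|t|^2\Big|\le\tfrac32\sqrt\eta\,|t|^2\qquad\text{for all }t\in\mathcal T.
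\end{gather*}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X\sim P_0$, $\bar X=X-\E X$ and $\xi=\nabla R(X)-\E\nabla R(X)$. Proposition~\ref{prop:key} gives $\Cov(\xi)\preceq9\eta D^2$, and integration by parts gives $\E X=-\E\nabla R(X)$.

\emph{(i)} We use the synchronous coupling of two Langevin equations. The diffusion
\[
dX_s=-\big(X_s+\nabla R(X_s)\big)ds+\sqrt2\,dB_s
\]
has a locally Lipschitz drift and is symmetric with respect to the finite measure $P_0$. It is therefore recurrent and does not explode~\cite[Section~1.6]{FOT}. Take its stationary version, indexed by $s\in\Rr$. The vector $G_0=\sqrt2\int_{-\infty}^0e^sdB_s$ is standard Gaussian, and variation of constants gives
\[
X_0-G_0=-\int_{-\infty}^0e^s\,\nabla R(X_s)\,ds .
\]
Since $e^sds$ is a probability measure on $(-\infty,0]$, Jensen's inequality yields $\Cov(X_0-G_0)\preceq\Cov(\xi)\preceq9\eta I$. Take $G=AG_0$, and use \eqref{eq:change} and $AA^\intercal=H^{-1}$.

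\emph{(ii)} Write $\psi A=C\Pi$, with $C$ invertible and $\Pi\Pi^\intercal=I_\ell$. It suffices to compare $\Pi\bar X$ with $\mathcal N(0,I_\ell)$. The gradient of the log-density of $\bar X$, evaluated at $\bar X$, is $-\bar X-\xi$. That of $\Pi\bar X$ is therefore $-\Pi\bar X-\E(\Pi\xi\mid\Pi\bar X)$. The Fisher information of $\Pi\bar X$ relative to $\mathcal N(0,I_\ell)$ is thus at most
\[
\E|\Pi\xi|^2\le9\eta\tr(\Pi D^2\Pi^\intercal)\le9\eta\min(\ell,\tr D^2).
\]
By the Gaussian logarithmic Sobolev inequality~\cite{Gross}, the relative entropy is at most half of this quantity. Pinsker's inequality gives the bound in total variation.

\emph{(iii)} If $u$ is a unit vector supported on one block, then
$|u\cdot\E X|\le\frac\varepsilon2\E\, T[u,X,X]\le2b\varepsilon$.
With \eqref{eq:change}, this proves the bound on the mean. Now let $X\sim P_t$. Integration by parts gives $\Cov(X+\nabla R(X),f(X))=\E\nabla f(X)$. Applying this to the components of $x$ and of $\nabla R(x)$, and subtracting, we obtain
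\begin{equation}\label{eq:cov}
\Cov(X)=I-\E\nabla^2R(X)+\Cov(\nabla R(X)).
\end{equation}
By \eqref{eq:R} and Proposition~\ref{prop:key}, $|\E\nabla^2R(X)|_{\rm op}\le2\varepsilon\sqrt b=2\sqrt\eta$. Hence
\[
|\Cov(X)-I|_{\rm op}\le2\sqrt\eta+9\eta\le3\sqrt\eta\qquad\text{for all }t\in\mathcal T.
\]
The case $t=0$ is the covariance bound. The covariance of $P_t$ is also the Hessian at $t$ of the log-Laplace transform of $\bar X$. Taylor's formula on the segment $[0,t]\subset\mathcal T$ completes the proof.
\end{proof}

We deduce the accuracy of the expected error norms and of the moments.

\begin{corollary}\label{cor:error}
Under the assumptions of Theorem~\ref{thm:main}, every observable satisfies
\begin{equation}\label{eq:rel}
\Big|\frac{\mathcal E_\zeta(\psi)}{\mathcal E_0(\psi)}-1\Big|\le4\sqrt\eta .
\end{equation}
If $\psi H^{-1}\psi^\intercal\preceq I_\ell$ and $|g(u)-g(u')|\le|u-u'|(1+|u|+|u'|)^p$ on $\Rr^\ell$, then
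\begin{equation}\label{eq:mom}
\big|\E g(\psi(\vartheta-\hat\theta))-\E g(\psi G)\big|\le C_{p,\ell}\sqrt\eta ,
\end{equation}
where $C_{p,\ell}$ depends only on $p$ and $\ell$.
\end{corollary}

\begin{proof}
Let $\lambda_1,\dots,\lambda_\ell$ be the eigenvalues of $\psi H^{-1}\psi^\intercal$, and let $\lambda$ be their sum. The coupling in (i) gives $\E|\psi(\vartheta-\hat\theta-G)|^2\le9\eta\lambda$, so $|\mathcal E_\zeta(\psi)-\mathcal E_0(\psi)|\le3\sqrt{\eta\lambda}$. With independent standard normal variables $g_a$, the Cauchy--Schwarz inequality gives
\[
\mathcal E_0(\psi)=\E\Big(\sum_a\lambda_ag_a^2\Big)^{1/2}\ge\lambda^{-1/2}\sum_a\lambda_a\E|g_a|=\sqrt{2\lambda/\pi}.
\]
Since $3\sqrt{\pi/2}<4$, this proves \eqref{eq:rel}. For \eqref{eq:mom}, each component of $\psi(\vartheta-\hat\theta)$ has the form $t\cdot A^{-1}(\vartheta-\hat\theta)$ with $|t|\le1$. Applying (iii) to $\pm t$ bounds each of its moments by an absolute constant. The coupling and the Cauchy--Schwarz inequality then give the claim.
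\end{proof}

For fixed $n$, the bound \eqref{eq:mom} and the bound on $\hat\theta-\map$ imply both conclusions of~\cite[Proposition~3.1]{HCR}, with a rate.

\begin{remark}
With a single block, $M$ is an operator norm. Statement (ii) and the bound $|\E X|\le2b\varepsilon$ then show that $\pi_\zeta$ is within $\frac52bM\sqrt\zeta$ of $\mathcal N(\map,\zeta H^{-1})$ in total variation. This is the order obtained in~\cite{KS}, where the assumptions are local rather than global. With many blocks, the centring at $\hat\theta$ becomes essential. Each coordinate of $\E X$ may be of order $\varepsilon$, so that $v\cdot\E X$ may be of order $\varepsilon\sqrt n$ for a unit vector $v$.
\end{remark}

\begin{remark}
The conclusion of~\cite{HCR} asks for conditions under which chilling is accurate for a non-Gaussian posterior. Corollary~\ref{cor:error} provides one. If $bM^2\le10^{-6}q^4$, it applies up to $\zeta=1$ and gives $|\mathcal E_\zeta(\psi)/\mathcal E_1(\psi)-1|\le9M\sqrt b$ for all $\zeta$, $\psi$ and $n$.
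\end{remark}

\subsection{Optimality of the bounds}

\begin{proposition}\label{prop:sharp}
Take $N$ blocks of dimension $b$ and $U(\theta)=\sum_i\big(\frac12|\theta_i|^2+\frac M6|\theta_i|^3\big)$. Then \eqref{A1} and \eqref{A2} hold with $A=D=I$ and $q=1$. For every value of $\eta=bM^2\zeta$,
\[
\Cov(\vartheta)=s^2I\qquad\text{with}\qquad 1-s\ge\tfrac1{10}\min(1,\sqrt\eta),
\]
where $s>0$ does not depend on $N$. If $\eta\le1$, every coupling satisfies $\Cov(\vartheta-G)\succeq\eta I/100$, and the relative entropy in Theorem~\ref{thm:main}(ii) is at least $\ell\eta/200$. Finally, $\mathcal E_\zeta(I)/\mathcal E_0(I)\to s$ as $N\to\infty$.
\end{proposition}

\begin{proof}
The Hessian of $|u|^3/6$ has operator norm $|u|$, so \eqref{A2} holds with $T_{iii}=1$ and all other entries zero. The blocks of $X\sim P_0$ are independent, identically distributed and rotation invariant. Hence $\Cov(X)=s^2I$. Integration by parts gives $\E|X_1|^2+\frac\varepsilon2\E|X_1|^3=b$, and so $s^2+\frac12\sqrt\eta\,s^3\le1$ by Jensen's inequality. Either $s\le3/4$, or $2(1-s)\ge1-s^2\ge\frac{27}{128}\sqrt\eta$. In both cases the bound on $s$ follows.

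In any coupling and for any unit vector $v$, the standard deviation of $v\cdot(\vartheta-G)$ is at least $1-s$. Since the Gaussian law maximizes entropy for a given covariance, the relative entropy is at least $\frac\ell2(s^2-1-2\log s)\ge\frac\ell2(1-s)^2$. The last claim follows from the law of large numbers, as $|X|/\sqrt n$ is bounded in $L^2$.
\end{proof}

The example with $N=1$ and $b=n$ shows that an operator norm bound cannot replace the summability in \eqref{A2}. Its Hessian is $M$-Lipschitz in operator norm for every $n$, and $q=1$. Yet as soon as $n\ge1/(M^2\zeta)$, every scalar observable has a standard deviation at most $0.9$ times its Laplace value.

\section{Small Fields and Large Clusters}\label{sec:clusters}

This section proves Proposition~\ref{prop:key}. Fix $t\in\mathcal T$ and let $X\sim P_t$. Thus $P_t\propto e^{-R}\gamma$, where $\gamma=\bigotimes_i\gamma_i$ and $\gamma_i=\mathcal N(t_i,I)$. Set
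\[
L=64\sqrt b/q,\qquad\delta=10^{-3}.
\]
Condition \eqref{eq:eta} implies
\begin{equation}\label{eq:small}
\varepsilon\le10^{-3},\qquad\varepsilon L\le q/12 .
\end{equation}
For a set $S$ of blocks, $x_S$ denotes $x$ with the blocks outside $S$ set to zero. We write $S(x)=\{i:x_i\ne0\}$. For a vector $u$ in the $i$-th block space, $[u]_i$ means $|D_iu|$.

\subsection{A random cluster representation}

Let $S=\{i:[X]_i>L\}$, and call $Z=X_S$ the \emph{large field}. Define the \emph{small field} $Y$ as follows. For $i\notin S$, set $Y_i=X_i$. For $i\in S$, draw $Y_i$ independently from $\gamma_i$ conditioned on $\{[u]_i\le L\}$. By Markov's inequality, this event has probability $c_i\ge1-2b/L^2\ge\frac12$. Then
\[
X=x(Y,Z),\qquad\text{where}\quad x(y,z)=z+y_{S(z)^c},
\]
and $Y$ takes values in the convex set $\mathcal B=\{y:\max_i[y]_i\le L\}$. The law of $(Y,Z)$ is proportional to
\begin{equation}\label{eq:joint}
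\one_{\mathcal B}(y)\,e^{-R(x(y,z))}\,\gamma(dy)\,m(dz),\qquad
m=\bigotimes_i\Big(\delta_0+c_i^{-1}\one_{\{[u]_i>L\}}\gamma_i(du)\Big),
\end{equation}
where $\delta_0$ is the Dirac mass at zero. We denote by $\E_y$, $\Var_y$ and $\Cov_y$ the conditional moments given $Y=y$, and we put $\Xi(y)=\int e^{-R(x(y,z))}m(dz)$.

A \emph{cluster} is a non-zero vector $z$ such that $[z]_i>L$ for all $i\in S(z)$. Every cluster satisfies
\begin{equation}\label{eq:cluster}
\|z\|>L\ge1,\qquad \sharp S(z)\le\sum_i[z]_i\le\|z\|^2/L .
\end{equation}
Given $(Y,Z)$, join each pair of distinct blocks $i,j\in S$ independently with probability
\[
1-\exp\big(-J_{ij}[Z]_i^2[Z]_j^2\big).
\]
Let $\omega$ be the set of restrictions of $Z$ to the connected components of this graph. It is a set of clusters with disjoint supports, and $Z=\sum_{z\in\omega}z$. Let $\kappa(z)$ be the probability that the same construction, applied to a cluster $z$, connects $S(z)$. Put
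\[
\Gamma(z,z')=\sum_{i,j}J_{ij}[z]_i^2[z']_j^2 .
\]
Given $Z$, a decomposition $\{z_1,\dots,z_k\}$ has probability $\prod_a\kappa(z_a)\prod_{a<a'}e^{-\Gamma(z_a,z_{a'})}$. Since $m$ factorizes over disjoint supports, the law of $\omega$ given $Y=y$ is
\begin{equation}\label{eq:gas}
\frac1{\Xi(y)\,k!}\exp\Big(-R\big(x(y,z_1+\dots+z_k)\big)-\sum_{a<a'}\Gamma(z_a,z_{a'})\Big)\prod_{a=1}^k\kappa(z_a)\,m(dz_a)
\end{equation}
on $k$-tuples of clusters with disjoint supports, $0\le k\le N$.

We write $\omega\pm z$ for the addition or the removal of a cluster. We say that $z$ is \emph{compatible} with $\omega$ if $S(z)\cap S(Z)=\emptyset$. On the set of clusters, define
\[
\nu(dz)=\kappa(z)\,e^{(\frac12-\frac q4)\|z\|^2}m(dz).
\]
For compatible $z$, let
\begin{equation}\label{eq:r}
r(z,\omega)=\exp\Big(R(x(y,Z))-R(x(y,Z+z))-\Gamma(z,Z)-\big(\tfrac12-\tfrac q4\big)\|z\|^2\Big),
\end{equation}
and let $r(z,\omega)=0$ otherwise. Comparing the terms $k$ and $k+1$ of \eqref{eq:gas} gives, for non-negative or integrable $f$,
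\begin{equation}\label{eq:GNZ}
\E_y\sum_{z\in\omega}f(z,\omega-z)=\E_y\int f(z,\omega)\,r(z,\omega)\,\nu(dz).
\end{equation}

\subsection{The large field: a dilute gas}

The next lemma bounds the rate at which a cluster can be added, uniformly in the clusters already present. It is here that the growth condition takes the place of convexity.

\begin{lemma}\label{lem:peierls}
For all $y\in\mathcal B$, all $\omega$ and all clusters $z$, we have $r(z,\omega)\le e^{-\Gamma(z,Z)/2}\le1$.
\end{lemma}

\begin{proof}
Assume that $z$ is compatible. Let $y'=y_{S(z)}$ and $x'=x(y,Z)-y'$, so that $x(y,Z+z)=x'+z$. By \eqref{eq:R}, the function
\[
\rho(u)=R(x'+u)-R(x')-R(u)=\int_0^1\!\!\int_0^1u^\intercal\nabla^2R(su+s'x')\,x'\,ds\,ds'
\]
satisfies $|\rho(u)|\le\frac\varepsilon2(T[u,u,x']+T[u,x',x'])$. Since $[y']_i\le\min(L,[z]_i)$ for all $i$,
\begin{align*}
R(x'+y')-R(x'+z)&=-R(z)+R(y')+\rho(y')-\rho(z)\\
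&\le-R(z)+\tfrac16\varepsilon L\|z\|^2+\varepsilon\big(T[z,z,x']+T[z,x',x']\big).
\end{align*}
For each $k$, either $[x']_k\le L$ or $[x']_k=[Z]_k>1$. Using $aa'\le\frac12(a^2+a'^2)$, the symmetry of $T$ and \eqref{eq:cluster}, we get
\begin{align*}
T[z,z,x']&\le\sum_{i,k}J_{ik}[z]_i^2[x']_k\le L\|z\|^2+\Gamma(z,Z),\\
T[z,x',x']&\le\sum_{i,k}J_{ik}[z]_i[x']_k^2\le L^2\sum_i[z]_i+\Gamma(z,Z)\le L\|z\|^2+\Gamma(z,Z).
\end{align*}
Together with \eqref{eq:stab}, this bounds the exponent in \eqref{eq:r} by
\[
\big(3\varepsilon L-\tfrac q4\big)\|z\|^2-(1-2\varepsilon)\Gamma(z,Z).
\]
The claim follows from \eqref{eq:small}.
\end{proof}

The following two lemmas state that clusters are rare and weakly dependent. They are proved in Appendices~\ref{app:activity} and~\ref{app:poincare}. We set $\Delta_zF(\omega)=F(\omega+z)-F(\omega)$ if $z$ is compatible with $\omega$, and $\Delta_zF(\omega)=0$ otherwise.

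\begin{lemma}\label{lem:activity}
For every block $i$, we have $\int\one_{\{i\in S(z)\}}\|z\|^6\,\nu(dz)\le\delta$.
\end{lemma}

\begin{lemma}\label{lem:poincare}
For every $y\in\mathcal B$ and every square-integrable function $F$ of $\omega$,
\[
\Var_yF\le2\int\E_y\big((\Delta_zF)^2\big)\,\nu(dz).
\]
\end{lemma}

Applying \eqref{eq:GNZ} to $f=[z]_i^p$, with Lemmas~\ref{lem:peierls} and~\ref{lem:activity}, we obtain
\begin{equation}\label{eq:condmom}
\E_y\big([Z]_i^p\big)\le\delta,\qquad\E_y\big([X]_i^p\big)\le L^p+\delta\le(2L)^p,\qquad1\le p\le6 .
\end{equation}

\subsection{The small field: convexity and proof of Proposition~\ref{prop:key}}

\emph{Step 1: second moments.} Let $\sigma^2=\max_i\E([X]_i^2)$, which is finite. Integration by parts in the $i$-th block gives
\[
\E\big(D_i^2X_i\cdot(X_i-t_i+\nabla_iR(X))\big)=\tr D_i^2\le b .
\]
By \eqref{eq:condmom}, $\E([X]_k^3)\le L\sigma^2+\delta$ for all $k$. Since $|D_i^3X_i|\le[X]_i$, it follows from \eqref{eq:R}, H\"older's inequality and \eqref{eq:small} that
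\[
\sigma^2\le b+\sqrt b\,\sigma+\tfrac\varepsilon2(L\sigma^2+\delta)\le\tfrac32b+\tfrac{13}{24}\sigma^2+10^{-6}.
\]
Hence $\sigma^2\le4b$, which is the first claim.\medskip

\emph{Step 2: conditional variances.} For $v\in\Rr^n$, set
\[
F_v=v\cdot\nabla R(X),\qquad\tilde F_v=v_{S^c}\cdot\nabla R(X),
\]
where $S=S(Z)$. We claim that
\begin{equation}\label{eq:condvar}
\max\big(\Var_yF_v,\ \Var_y\tilde F_v\big)\le\tfrac12\varepsilon^2\|v\|^2 .
\end{equation}
Adding a compatible cluster $z$ moves $X$ by $u=z-y_{S(z)}$. Componentwise, $[u]\le2[z]$ and $[X+su]\le[X]+[z]$ for $s\in[0,1]$. In $\tilde F_v$, the addition also deletes the terms indexed by $S(z)$. For either $F=F_v$ or $F=\tilde F_v$, \eqref{eq:R} therefore gives
\[
|\Delta_zF|\le2\varepsilon\,T([v],[z],[X]+[z])+\tfrac\varepsilon2T[v_{S(z)},X,X].
\]
Let $a=J[v]+[v]\in\Rr_+^N$, so that $|a|\le2\|v\|$. By Minkowski's inequality, \eqref{eq:condmom} and $L<\|z\|$,
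\[
\big(\E_y(\Delta_zF)^2\big)^{1/2}\le6\varepsilon\|z\|^2\sum_{j\in S(z)}a_j .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:cluster}, the square of the right-hand side is at most $36\varepsilon^2\|z\|^6\sum_{j\in S(z)}a_j^2$. Lemmas~\ref{lem:activity} and~\ref{lem:poincare} now give $\Var_yF\le288\,\delta\varepsilon^2\|v\|^2$, which proves \eqref{eq:condvar}.\medskip

\emph{Step 3: the law of $Y$ is uniformly log-concave.} By \eqref{eq:joint}, the density of $Y$ on $\mathcal B$ is proportional to $e^{-\Phi}$, where $\Phi(y)=\frac12|y-t|^2-\log\Xi(y)$. The measure $m$ does not depend on $y$, and the derivative of $R(x(y,Z))$ with respect to $y$ in a direction $w$ is $\tilde F_w$. Hence
\[
w^\intercal\nabla^2\Phi(y)w=|w|^2+\E_y\big(w_{S^c}^\intercal\nabla^2R(X)w_{S^c}\big)-\Var_y\tilde F_w
\ge\big(1-2\varepsilon L-\tfrac12\varepsilon^2\big)|w|^2\ge\tfrac12|w|^2,
\]
by \eqref{eq:R}, \eqref{eq:condmom}, \eqref{eq:condvar} and \eqref{eq:small}. Since $\mathcal B$ is convex, the Brascamp--Lieb inequality~\cite{BL} yields
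\begin{equation}\label{eq:BL}
\Var g(Y)\le2\,\E|\nabla g(Y)|^2\qquad\text{for all }g\in\mathcal C^1(\mathcal B).
\end{equation}

\emph{Step 4: conclusion.} Take $g(y)=\E_yF_v$. Then
\[
w\cdot\nabla g(y)=\E_y\big(w_{S^c}^\intercal\nabla^2R(X)v\big)-\Cov_y(F_v,\tilde F_w).
\]
By \eqref{eq:R} and \eqref{eq:condvar},
\[
|\nabla g(y)|\le\varepsilon|\beta(y)|+\tfrac12\varepsilon^2\|v\|,\qquad\text{where}\quad\beta_i(y)=\sum_{j,k}T_{ijk}[v]_j\,\E_y\big([X]_k\big).
\]
The inequalities of Minkowski and Jensen give $(\E\beta_i(Y)^2)^{1/2}\le\sigma(J[v])_i$. Consequently,
\[
\big(\E|\nabla g(Y)|^2\big)^{1/2}\le\big(\varepsilon\sigma+\tfrac12\varepsilon^2\big)\|v\|\le2.01\sqrt\eta\,\|v\| .
\]
Finally, by \eqref{eq:condvar} and \eqref{eq:BL},
\[
\Var F_v=\E\Var_YF_v+\Var g(Y)\le\big(\tfrac12+2\cdot2.01^2\big)\eta\|v\|^2\le9\eta\|v\|^2 .
\]
This completes the proof of Proposition~\ref{prop:key}.\qed

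\section{Spatial Inverse Problems}\label{sec:spatial}

\subsection{Assumptions in pixel coordinates}

Assumption \eqref{A2} is stated after whitening, which mixes the pixels. We now show that it follows from conditions on $U$ itself. Let the blocks of $\theta$ be indexed by a finite metric space with distance $\operatorname{dist}$, and put $\langle i,j\rangle=1+\operatorname{dist}(i,j)$. Fix $K\ge2$, $d\ge1$ and $s\in(0,1]$. Assume that each block has dimension at most $K$ and that
\begin{equation}\label{eq:volume}
\sharp\{j:\langle i,j\rangle\le r\}\le Kr^d\qquad\text{for all $i$ and all }r\ge1 .
\end{equation}
Pixel grids of all sizes satisfy this with $d=2$ and a common $K$. For a symmetric block matrix $B$, define
\[
N_s(B)=\max_i\sum_j|B_{ij}|_{\rm op}\langle i,j\rangle^s,\qquad N_0(B)=\max_i\sum_j|B_{ij}|_{\rm op}.
\]
The next lemma is a variant of known results on norm-controlled inversion, see~\cite{GK}. Appendix~\ref{app:wiener} contains a proof by the same method.

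\begin{lemma}\label{lem:wiener}
If \eqref{eq:volume} holds, $H\succeq K^{-1}I$ and $N_s(H)\le K$, then $N_0(H^{-1/2})\le C(K,d,s)$.
\end{lemma}

\begin{corollary}\label{cor:spatial}
In this setting, let $U\in\mathcal C^3(\Rr^n)$ satisfy
\[
U(\theta)-U(\map)\ge\frac{|\theta-\map|^2}{2K},\qquad N_s(H)\le K,\qquad
\max_i\sum_{j,k}\sup_\theta|\nabla^3_{ijk}U(\theta)|_{\rm op}\le K .
\]
There are constants $\zeta_0>0$ and $C$, depending only on $(K,d,s)$, such that for all $\zeta\le\zeta_0$ the conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:error} hold with $\eta\le C\zeta$.
\end{corollary}

\begin{proof}
The first two conditions give $K^{-1}I\preceq H\preceq KI$. Take $A=H^{-1/2}$ and $D=I$. Then $b\le K$, and \eqref{A1} holds with $q=K^{-2}$. By the chain rule,
\[
\max_i\sum_{j,k}\sup_x|\nabla^3_{ijk}W(x)|_{\rm op}\le K\,N_0(A)^3 .
\]
Hence \eqref{A2} holds with $M=KN_0(A)^3$, which is bounded by Lemma~\ref{lem:wiener}.
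\end{proof}

\subsection{A multimodal example}

Consider, on a finite grid, the energy
\[
U(\theta)=\frac1{20}|\theta|^2+\frac c2\sum_{i\sim j}(\theta_i-\theta_j)^2+\sum_{i\in\Omega_{obs}}(1-\cos\theta_i).
\]
It combines a Gaussian smoothness prior with phase observations on an arbitrary set $\Omega_{obs}$ of pixels. Corollary~\ref{cor:spatial} applies for every coupling strength $c\ge0$, with constants independent of the size of the grid and of $\Omega_{obs}$.

Already for $c=0$ and full observation, $U$ has at least $3^n$ local minima. At any fixed temperature, the $\pi_\zeta$-probability that $\nabla^2U\succeq0$ then tends to zero as $n\to\infty$. The total variation distance between $\mu_\zeta$ and $\mu_0$ tends to one, since they are product measures with different factors. Nevertheless, all expected error norms agree with their Laplace values up to a factor $1+O(\sqrt\zeta)$.

\section{Conclusions}

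Under quadratic growth and a summable bound on the third derivatives, the temperature needed to reach the Laplace approximation of linear observables does not depend on the dimension. The relative error on expected error norms is of order $M\sqrt\zeta$, and this order is attained. Secondary wells may be occupied by a positive fraction of the coordinates, but these coordinates form a dilute gas whose influence is small.

The numerical constant and the power of $q$ in \eqref{eq:eta} have not been optimized. As in~\cite[Proposition~3.1]{HCR}, the hypotheses are global, and we do not claim that the warping likelihood used there for wind estimation satisfies them. Our results also concern the chilled law only. The observed acceleration of the Markov chains that sample it remains to be explained.

\appendix

\section{Proof of Lemma~\ref{lem:activity}}\label{app:activity}

Let $q'\in(0,1]$. Denote by $\lambda_l\in(0,1]$ the eigenvalues of $D_j^2$, and by $\tau_l$ the coordinates of $t_j$ in a corresponding orthonormal basis. We have $1-(1-q')\lambda_l\ge q'$ and $-\log(1-(1-q')\lambda_l)\le\lambda_l/q'$. A Gaussian integral therefore gives
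\begin{equation}\label{eq:gauss}
\int e^{\frac12(1-q')[u]_j^2}\gamma_j(du)\le\exp\Big(\sum_l\frac{\lambda_l(1+\tau_l^2)}{2q'}\Big)\le e^{b/q'}.
\end{equation}
Define
\[
m_j(du)=c_j^{-1}\one_{\{[u]_j>L\}}e^{(\frac12-\frac q8)[u]_j^2}\gamma_j(du),\qquad
\alpha=\max_j\int[u]_j^2\,e^{q[u]_j^2/16}\,m_j(du).
\]
Use $c_j\ge\frac12$, the inequality $a\le(32/q)e^{qa/32}$, and \eqref{eq:gauss} with $q'=q/32$. This yields
\[
\alpha\le\frac{64}q\,e^{-qL^2/64}\max_j\int e^{(\frac12-\frac q{64})[u]_j^2}\gamma_j(du)\le\frac{64}q\,e^{-32b/q}.
\]
Since $q^{-4}e^{-32/q}$ is increasing on $(0,1]$, we obtain $(9/q)^3\alpha\le46656\,e^{-32}<\delta$. In particular, $\alpha\le q/16$.

Consider the trees whose vertices are distinct blocks, with root $i$ and height at most $h$. Give the root the value $u_i=u$ and each edge $\{j,k\}$ the weight $J_{jk}[u_j]_j^2[u_k]_k^2$. Integrate the product of the weights against $m_j(du_j)$ at every non-root vertex $j$, and let $\Theta_h(i,u)$ be the sum of the results over these trees. We claim that
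\[
\Theta_h(i,u)\le e^{q[u]_i^2/16}.
\]
Indeed $\Theta_0=1$. For the induction step, decompose a tree at its root and drop the requirement that the subtrees be disjoint:
\[
\Theta_{h+1}(i,u)\le\prod_j\Big(1+J_{ij}[u]_i^2\int[u']_j^2\,\Theta_h(j,u')\,m_j(du')\Big)\le e^{\alpha[u]_i^2}\le e^{q[u]_i^2/16}.
\]

A connected graph contains a spanning tree. By a union bound, $\kappa(z)$ is at most the sum, over the spanning trees of $S(z)$, of the products of the edge weights. Also $\|z\|^6\le(9/q)^3e^{q\|z\|^2/8}$. Consequently,
\[
\int\one_{\{i\in S(z)\}}\|z\|^6\nu(dz)\le(9/q)^3\int\Theta_N(i,u)\,m_i(du)\le(9/q)^3\alpha\le\delta .
\]
This proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:poincare}}\label{app:poincare}

\subsection{Influence of one cluster on another}

Fix $y$ and $\omega$, and put $h(z)=\|z\|^3(1+\Gamma(z,Z))$. We let this weight depend on $\omega$ because the Hessian of $R$ is unbounded. We first show that, for every $z$ compatible with $\omega$,
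\begin{equation}\label{eq:influence}
\int\big|r(z',\omega)-r(z',\omega+z)\big|\,h(z')\,\nu(dz')\le\tfrac12h(z).
\end{equation}
By Lemma~\ref{lem:peierls}, both rates are at most $e^{-\Gamma(z',Z)/2}$. Both vanish if $z'$ is not compatible with $\omega$. Suppose that $z$, $z'$ and $Z$ have disjoint supports, and let $x=x(y,Z)$, $u=z-y_{S(z)}$ and $u'=z'-y_{S(z')}$. By \eqref{eq:r},
\[
\log\frac{r(z',\omega)}{r(z',\omega+z)}=\Gamma(z,z')+\int_0^1\!\!\int_0^1u^\intercal\nabla^2R(x+su+s'u')\,u'\,ds\,ds' .
\]
Here $[u]\le2[z]$, $[u']\le2[z']$ and $[x+su+s'u']_k\le[Z]_k+\|z\|\|z'\|$ for every $k$. We use \eqref{eq:R}, $4\varepsilon\le1$ and $|e^a-e^{a'}|\le\max(e^a,e^{a'})|a-a'|$. In all cases, the difference of the two rates is then at most $e^{-\Gamma(z',Z)/2}$ times
\[
\one_{\{S(z)\cap S(z')\ne\emptyset\}}+\Gamma(z,z')+\|z\|\|z'\|\sum_{i,j}J_{ij}[z]_i[z']_j+T[z,z',Z].
\]
Now $h(z')e^{-\Gamma(z',Z)/2}\le2\|z'\|^3$ and $[z']_j\le\|z'\|\one_{\{j\in S(z')\}}$. By Lemma~\ref{lem:activity} and \eqref{eq:cluster}, the left-hand side of \eqref{eq:influence} is at most
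\[
2\delta\Big(\sharp S(z)+\|z\|^2+\|z\|\sum_i[z]_i+\sum_{i,k}J_{ik}[z]_i[Z]_k\Big)
\le2\delta\big(3\|z\|^3+\Gamma(z,Z)\big)\le6\delta h(z).
\]
This proves \eqref{eq:influence}.

\subsection{Coercivity and spectral gap}

Consider the birth-and-death generator $\mathcal LF=\mathcal L_+F-\mathcal L_-F$, where
\[
\mathcal L_+F(\omega)=\int r(z,\omega)\,\Delta_zF(\omega)\,\nu(dz),\qquad
\mathcal L_-F(\omega)=\sum_{z\in\omega}\Delta_zF(\omega-z).
\]
By \eqref{eq:GNZ}, it is symmetric with respect to the law \eqref{eq:gas}, with Dirichlet form
\[
\mathcal D(F)=-\E_y(F\mathcal LF)=\E_y\int r(z,\omega)(\Delta_zF)^2\nu(dz).
\]
Its total jump rate is at most $N+\delta N$, so $\mathcal L$ is a bounded self-adjoint operator on $L^2$.

We recall the computation that leads to the coercivity identity of~\cite{KL,BCDP,KKO}. Let $F$ be bounded. Abbreviate
\[
f=\Delta_zF(\omega),\quad f'=\Delta_{z'}F(\omega),\quad r=r(z,\omega),\quad r'=r(z',\omega),\quad r_2=r(z,\omega)\,r(z',\omega+z),
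\]
with $r_2=0$ if $z$ is not compatible with $\omega$. By \eqref{eq:r}, $r_2$ is symmetric in $(z,z')$. Where $r_2>0$, so is $g=\Delta_z\Delta_{z'}F(\omega)$. Applying \eqref{eq:GNZ} once in the second line below and twice in the third, we find
\begin{align*}
\E_y(\mathcal L_+F)^2&=\E_y\iint rr'ff'\,d\nu\,d\nu,\\
\E_y(\mathcal L_+F\,\mathcal L_-F)&=\E_y\iint r_2\,f(f'+g)\,d\nu\,d\nu,\\
\E_y(\mathcal L_-F)^2&=\mathcal D(F)+\E_y\iint r_2\,(f+g)(f'+g)\,d\nu\,d\nu .
\end{align*}
After symmetrizing the second line, these combine to
\[
\E_y(\mathcal LF)^2=\mathcal D(F)+\E_y\iint r_2\,g^2\,d\nu\,d\nu+\E_y\iint(rr'-r_2)ff'\,d\nu\,d\nu .
\]
For each fixed $\omega$, use the inequality
\[
2|ff'|\le f^2\,\frac{h(z')}{h(z)}+f'^2\,\frac{h(z)}{h(z')},
\]
the symmetry of $rr'-r_2$, and \eqref{eq:influence}. They show that the last term has absolute value at most $\frac12\mathcal D(F)$. Thus $\E_y(\mathcal LF)^2\ge\frac12\mathcal D(F)$, first for bounded $F$ and then on $L^2$ by density. By the spectral theorem, the spectrum of $-\mathcal L$ lies in $\{0\}\cup[\frac12,\infty)$.

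If $\mathcal D(F)=0$, then \eqref{eq:GNZ} and induction on the number of clusters show that $F=F(\emptyset)$ almost surely. The kernel of $\mathcal L$ therefore consists of the constants, and $\Var_yF\le2\mathcal D(F)$. Since $r\le1$, the lemma follows.\qed

\section{Proof of Lemma~\ref{lem:wiener}}\label{app:wiener}

We have $\langle i,k\rangle\le\langle i,j\rangle\langle j,k\rangle$ and $\langle i,k\rangle^s\le\langle i,j\rangle^s+\langle j,k\rangle^s$. Hence $N_s$ is submultiplicative, and $N_s(B^2)\le2N_0(B)N_s(B)$. For symmetric $B$ we also have $|B|_{\rm op}\le N_s(B)$, and \eqref{eq:volume} gives
\[
N_0(B)\le Kr^d|B|_{\rm op}+r^{-s}N_s(B)\qquad\text{for all }r\ge1 .
\]
For $B\neq0$, choose $r^{d+s}=N_s(B)/|B|_{\rm op}$. With $\beta=s/(d+s)\in(0,1)$, this gives
\begin{equation}\label{eq:square}
N_s(B^2)\le2(K+1)\,|B|_{\rm op}^{\beta}\,N_s(B)^{2-\beta}.
\end{equation}

Now take $B=I-H/K$. Then $|B|_{\rm op}\le\varrho:=1-K^{-2}$ and $N_s(B)\le2$. Applying \eqref{eq:square} to $B^{2^k}$ shows that the numbers $a_k=\varrho^{-2^k}N_s(B^{2^k})$ satisfy $a_{k+1}\le2(K+1)a_k^{2-\beta}$. Hence $a_k\le\exp(C_1(2-\beta)^k)$. Expanding an integer $p\ge1$ in base two, we obtain
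\[
N_s(B^p)\le\varrho^{\,p}\exp\big(C_2\,p^{\log_2(2-\beta)}\big),
\]
where $C_1$ and $C_2$ depend only on $(K,d,s)$. The right-hand side is summable in $p$, because $\log_2(2-\beta)<1$. The lemma follows from the expansion
\[
H^{-1/2}=K^{-1/2}\sum_{p\ge0}\binom{2p}{p}4^{-p}B^p,
\]
whose coefficients are at most one.\qed

\end{document}
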